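\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Universal Approximation on the High-Dimensional Hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Finite mixtures of von Mises--Fisher distributions can approximate every continuous density on the hypersphere $S^m$. We determine how the number of components must grow with $m$, in the worst case over two classes of densities $f\propto e^V$. Fix an accuracy of at most $1/10$. If $V$ is a polynomial of fixed degree $k\ge2$ bounded by $\Lambda$, the logarithm of this number is of order $m(\Lambda/m)^{1/k}$ for uniform relative error when $C\le\Lambda\le m$, and of order $m(\Lambda/m)^{2/k}$ for total variation when $C\sqrt m\le\Lambda\le m$, where $C$ depends only on $k$. For $m\le\Lambda\le e^m$ it is $\frac m2\log(\Lambda/m)+O(m)$ in both distances. If $V$ has derivatives up to a fixed order $s\ge2$ bounded by $m$, the number of components is $m^{m/s+o(m)}$ for uniform relative error and $m^{m/(2s)+o(m)}$ for total variation. The lower bounds allow arbitrary concentration parameters, and the upper bounds use a common one.
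\end{abstract}

\section{Introduction}
Mixtures of von Mises--Fisher (vMF) distributions are a standard model for observations on $S^m=\{x\in\R^{m+1}:|x|=1\}$. With respect to the uniform probability measure $\sigma$, the vMF density with parameter $\theta\in\R^{m+1}$ is
$$v_\theta(x)=\frac{e^{\ip{\theta}{x}}}{Z(|\theta|)},\qquad Z(\kappa)=\int_{S^m}e^{\kappa x_1}\,d\sigma(x).$$
Its concentration is $|\theta|$ and its mean direction is $\theta/|\theta|$. A mixture with $N$ components has the form
\begin{equation}\label{mix}
g=\sum_{j=1}^N\pi_jv_{\theta_j},\qquad \pi_j\ge0,\quad\sum_{j=1}^N\pi_j=1 .
\end{equation}
\citet{ng} proved that such mixtures approximate any continuous density uniformly, by convolving it with a vMF kernel and passing to a Riemann sum. Their theorem does not say how large $N$ has to be. In applications to text and gene expression data \citep{banerjee} the dimension is in the hundreds or thousands, so the value of universality depends on how $N$ grows with $m$.

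The closest quantitative result is due to \citet{petrov}. Following the proof of Ng and Kwong, they approximate a Lipschitz function on $S^m$ to accuracy $\varepsilon$ with $O(\varepsilon^{-10-14m-4m^2})$ kernels. In Euclidean space of fixed dimension, \citet{nguyen} give rates for smoothness at most one, while \citet{kruijer} and \citet{shen} exploit higher smoothness by correcting the mixing density. \citet{ma} prove upper and lower bounds when the target is itself a Gaussian location mixture, and point out the difficulty of lower bounds when scales may vary. \citet{lin} gives lower bounds for signed combinations of kernels on a fixed sphere. In high dimension, \citet{eldangross} and \citet{austin} decompose Gibbs measures on product spaces into nearly product measures, under a low-complexity assumption and with errors in transportation distance. None of these results determines the growth of $N$ with $m$.

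In this paper we determine that growth for densities $f\propto e^V$, where $V$ is either a polynomial of fixed degree $k\ge2$ or a function with $s\ge2$ bounded derivatives. The case $k=2$ is the Fisher--Bingham family. Let $\Lambda$ bound $V$, and in the second case also its derivatives. For a fixed accuracy of at most $1/10$, large $m$ and a large constant $C=C(k)$, the worst-case numbers of components include the following.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
$V$ & size & uniform relative error & total variation\\
\hline
degree $k$ & $\Lambda=C$ & $\exp\Theta(m^{1-1/k})$ & $1$\\
degree $k$ & $\Lambda=C\sqrt m$ & $\exp\Theta(m^{1-1/(2k)})$ & $\exp\Theta(m^{1-1/k})$\\
degree $k$ & $\Lambda=m$ & $\exp\Theta(m)$ & $\exp\Theta(m)$\\
$s$ derivatives & $\Lambda=m$ & $m^{m/s+o(m)}$ & $m^{m/(2s)+o(m)}$\\
\hline
\end{tabular}
\end{center}
The scale $\Lambda\asymp m$ is a natural one, since it is the concentration at which the mean of a vMF distribution moves away from the origin. At this scale every fixed degree costs $e^{O(m)}$ components, and no fixed number of derivatives guarantees as few.

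The main tool is the fact that certain complex Gaussian integrals do not vanish. For the upper bounds, it shows that an approximate deconvolution of $e^V$ is positive. This plays the role that the Hubbard--Stratonovich identity plays for quadratic $V$ \citep{hubbard,bauerschmidt}. For the uniform lower bound, it produces two measures that a polynomial distinguishes but vMF densities of small concentration do not.

Section \ref{sec:background} fixes notation and collects standard estimates. Section \ref{sec:main} states the two theorems, whose proofs occupy Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{Background}\label{sec:background}
We write $d=m+1$. The positive constants $c,C,c_1,\dots$ depend at most on the degree $k$ or the smoothness $s$, and $a\asymp b$ means $cb\le a\le Cb$. Unnumbered constants may change from line to line. We always assume that $m$ exceeds such a constant. Integrals without a stated measure are over $S^m$ with respect to $\sigma$.

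For densities $f$ and $g$ put
$$D_\infty(f,g)=\sup_{S^m}\Big|\log\frac fg\Big|,\qquad D_\TV(f,g)=\frac12\int|f-g|.$$
Then $D_\TV\le D_\infty$. Unlike the supremum of $|f-g|$, neither distance depends on how the surface measure is normalized. Let $N_\infty(f,\varepsilon)$ and $N_\TV(f,\varepsilon)$ be the least $N$ for which a mixture \eqref{mix} lies within $\varepsilon$ of $f$ in the respective distance. For a class of densities we take the supremum over the class.

A \emph{$K$-mixture} is a density $\int v_\theta\,d\pi(\theta)$, where $\pi$ is any probability measure on $\{|\theta|\le K\}$. If $f\propto e^V$ and $g\propto G$, then $|\log G-V|\le\delta$ implies $D_\infty(f,g)\le2\delta$, and $\int|G-e^V|\le\delta\int e^V$ implies $D_\TV(f,g)\le\delta$. We may therefore work with unnormalized functions.

The class $\mathcal P_k(\Lambda)$ consists of the densities $f\propto e^V$ for which $V$ is a real polynomial of degree at most $k$ and $|V|\le\Lambda$ on $S^m$. The class $\mathcal C_s(\Lambda)$ consists of those for which $V$ is $C^s$ on the closed unit ball of $\R^d$ and $\|\nabla^jV\|\le\Lambda$ there for $0\le j\le s$. Here $\|\cdot\|$ is the supremum of a multilinear form over Euclidean unit vectors.

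On $S^m$, the even and odd parts of a polynomial agree with homogeneous polynomials of no larger degree. By polarization, the polynomial defining $f\in\mathcal P_k(\Lambda)$ can thus be chosen so that
\begin{equation}\label{growth}
|V(z)|\le C\Lambda(1+|z|)^k,\qquad z\in\C^d.
\end{equation}
Cauchy's estimates then give $f\in\mathcal C_{k+1}(C\Lambda)$, with $\nabla^{k+1}V=0$.

For $y\in S^m$ we have
$$v_{\kappa y}(x)=B(\kappa)e^{-\kappa|x-y|^2/2},\qquad B(\kappa):=e^\kappa/Z(\kappa).$$
The function $B$ is increasing and $B(\kappa)\le e^\kappa$. A cap $\{x\in S^m:|x-y|\le r\}$ with $r\le2$ has measure between $(cr)^m$ and $(Cr)^m$. Integrating these bounds gives
\begin{equation}\label{B}
(c\kappa/m)^{m/2}\le B(\kappa)\le(C\kappa/m)^{m/2},\qquad\kappa\ge m/2 .
\end{equation}
The recurrence for the modified Bessel functions gives $\kappa/(2\nu+\kappa)\le I_\nu(\kappa)/I_{\nu-1}(\kappa)\le\kappa/(2\nu)$ for $\nu\ge1$. Since $Z'/Z=I_{d/2}/I_{d/2-1}$, it follows that
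\begin{equation}\label{Z}
1\le Z(\kappa)\le e^{\kappa^2/(2d)}\quad(\kappa\ge0),\qquad Z(\kappa)\ge e^{\kappa^2/(3d)}\quad(0\le\kappa\le d/2).
\end{equation}
For a spherical harmonic $p$ of degree $k$, the Funk--Hecke formula yields
\begin{equation}\label{FH}
\Big|\int p\,v_{\kappa y}\Big|=\frac{I_{d/2-1+k}(\kappa)}{I_{d/2-1}(\kappa)}\,|p(y)|\le\Big(\frac\kappa d\Big)^k|p(y)| .
\end{equation}

We use the following inequalities for an $L$-Lipschitz function $u$ \citep[see][]{bakry,boucheron}.
\begin{enumerate}
\item[(F1)] On $S^m$, if $\int u=0$ then $\int e^u\le\exp(CL^2/m)$.
\item[(F2)] Under a density $e^U$ on $S^m$ such that the Riemannian Hessian of $U$ is at most $m/2$, we have $\operatorname{Var}u\le CL^2/m$.
\item[(F3)] Under a density $e^U$ on a Euclidean ball with $\nabla^2U\le-\kappa I$, we have $\operatorname{Var}u\le L^2/\kappa$ \citep{brascamp}.
\item[(F4)] If $u$ is a function of independent standard normal variables, then $\PP(u\ge\E u+t)\le\exp(-t^2/(2L^2))$ for $t>0$.
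\end{enumerate}
We also use Chernoff's and Hoeffding's inequalities, Dudley's entropy bound, and the fact that a subset of the unit ball of $\R^d$ has a $\tau$-net of size at most $(3/\tau)^d$ for $\tau\le1$.

\section{Main Results}\label{sec:main}
The first theorem concerns polynomial log-densities.

\begin{theorem}\label{thm1}
For every integer $k\ge2$ there is a constant $C_0$ such that the following hold whenever $m\ge C_0$ and $e^{-\sqrt m}\le\varepsilon\le1/10$.
\begin{enumerate}
\item[(i)] If $C_0\le\Lambda\le m$, then $\log N_\infty(\mathcal P_k(\Lambda),\varepsilon)\asymp m(\Lambda/m)^{1/k}$.
\item[(ii)] If $C_0\sqrt m\le\Lambda\le m$, then $\log N_\TV(\mathcal P_k(\Lambda),\varepsilon)\asymp m(\Lambda/m)^{2/k}$.
\item[(iii)] If $m\le\Lambda\le e^m$, then both logarithms equal $\frac m2\log(\Lambda/m)+O(m)$.
\end{enumerate}
The implied constants depend only on $k$.
\end{theorem}

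The threshold $\sqrt m$ in (ii) has the right order for fixed $\varepsilon$. By (F1), every $f\in\mathcal P_k(\Lambda)$ satisfies $\int f^2\le\exp(C\Lambda^2/m)$, so the single component $v_0=1$ suffices when $\Lambda\le c\varepsilon\sqrt m$. Multiplying $\Lambda$ by a constant thus takes the number of components from one to $\exp(cm^{1-1/k})$.

For fixed $\Lambda$ and $\varepsilon$, the superpolynomial growth in (i) is caused by the positivity of the weights. Indeed $e^V$ is then uniformly close to a polynomial whose degree $D$ does not depend on $m$. Since $(e^{hx_i}-1)/h\to x_i$ as $h\to0$, that polynomial is a uniform limit of signed combinations of $\binom{d+D}{D}$ vMF densities.

The second theorem concerns log-densities of finite smoothness.

\begin{theorem}\label{thm2}
For every integer $s\ge2$ there is a constant $C_0$ such that the following hold whenever $m\ge C_0$, $1\le\Lambda\le e^m$ and $e^{-m}\le\varepsilon\le1/10$.
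\begin{enumerate}
\item[(i)] $N_\infty(\mathcal C_s(\Lambda),\varepsilon)^{1/m}\asymp(\Lambda/m)^{1/2}+(\Lambda/\varepsilon)^{1/s}$.
\item[(ii)] With $R=\big(\Lambda/(\varepsilon\sqrt m)\big)^{1/s}$ and $\lambda=\log(m\Lambda/\varepsilon)$,
$$c\Big(1+\sqrt{\Lambda/m}+R/\lambda\Big)\le N_\TV(\mathcal C_s(\Lambda),\varepsilon)^{1/m}\le C\Big(1+\sqrt{\Lambda/m}+R\Big).$$
\end{enumerate}
The constants depend only on $s$.
\end{theorem}

For $\Lambda=m$ and fixed $\varepsilon$ this gives
$$\log N_\infty=\frac ms\log m+O(m),\qquad\log N_\TV=\frac m{2s}\log m+O(m\log\log m).$$
We do not determine the correct logarithmic factor in Theorem \ref{thm2}(ii). Neither theorem addresses the limit $\varepsilon\to0$ on a fixed sphere. All the upper bounds are attained by mixtures with a common concentration, which is the form used by \citet{ng}.

\section{Proof of Theorem 1}\label{sec:proof1}
Lemmas \ref{zero}--\ref{sample} provide the upper bounds, and Lemmas \ref{test}--\ref{lowTV} the lower bounds.

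Let $\Omega_R=\{z\in\C^n:|z|<R\}$, and let $\gamma_n$ be the normal distribution $N(0,I/n)$ on $\R^n$ conditioned on the ball $Q=\{|z|\le6\}$. Non-vanishing results related to our first lemma were obtained by \citet{bencs} for random spin glass Hamiltonians, and by \citet{barvinok} under Lipschitz conditions on the terms of the exponent. The idea of studying a complex weight through a dynamics in complex space goes back to \citet{parisi}. The dynamics used here is a complex version of one step of hybrid Monte Carlo \citep{duane}.

\begin{lemma}\label{zero}
If $F$ is holomorphic on $\Omega_{20}\subset\C^n$ and $|F|\le n$ there, then $\int e^F\,d\gamma_n\ne0$.
\end{lemma}
\begin{proof}
Cauchy's estimate gives $|\nabla F|\le n$ on $\Omega_{19}$. Consider the holomorphic vector field
$$W(z,\zeta)=\big(\zeta,\,-z+\nabla F(z)/n\big).$$
The first component $z_t=z_t(z,\zeta)$ of its flow satisfies
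$$z_t=z\cos t+\zeta\sin t+\frac1n\int_0^t\sin(t-\tau)\nabla F(z_\tau)\,d\tau .$$
For $0\le t\le\pi/2$, the last term has norm at most $1$ as long as the path stays in $\Omega_{19}$. Hence for $(z,\zeta)\in\Omega_{10}\times\Omega_7$ the flow exists up to time $\pi/2$, is holomorphic in $(z,\zeta)$, and satisfies $|z_{\pi/2}-\zeta|\le1$. If $z,\zeta\in Q$, then $|z_t|\le6\sqrt2+1<10$.

Put $\mu(h)=\int he^F\,d\gamma_n$. Let $M\le e^n$ be the supremum of $|\mu(h)|$ over holomorphic functions $h$ on $\Omega_{10}$ with $|h|\le1$. For such an $h$ define
$$Th(z)=\int h\big(z_{\pi/2}(z,\zeta)\big)\,d\gamma_n(\zeta),\qquad z\in\Omega_{10}.$$
This function is holomorphic. Since $|\nabla h|\le1/3$ for $|z|\le7$,
\begin{equation}\label{contract}
\Big|Th-\int h\,d\gamma_n\Big|\le\frac13\quad\text{on }\Omega_{10}.
\end{equation}

We next show that $T$ nearly preserves $\mu$. The function $h_t(z,\zeta)=h(z_t)$ satisfies $\partial_th_t=W\cdot\nabla h_t$, and at real points its complex partial derivatives agree with its real ones. The density $\rho$ of $e^{F(z)}d\gamma_n(z)\,d\gamma_n(\zeta)$ on $Q\times Q$ is proportional to $\exp(F(z)-n|z|^2/2-n|\zeta|^2/2)$, so $\operatorname{div}(\rho W)=0$. By the divergence theorem, $\frac d{dt}\int_{Q\times Q}h_t\rho\,dz\,d\zeta$ is the flux of $h_t\rho W$ through the boundary of $Q\times Q$.

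The normal component of $W$ is at most $6$ in modulus where $|z|=6$, and at most $7$ where $|\zeta|=6$. Stirling's formula applied to the chi distribution shows that the surface integral of the density of $\gamma_n$ over $\partial Q$ is at most $e^{-15n}$. Integrating over $0\le t\le\pi/2$, we get
$$|\mu(Th)-\mu(h)|\le\tfrac\pi2\cdot13\,e^ne^{-15n}\le e^{-10n}.$$
Together with \eqref{contract}, this gives $M\le|\mu(1)|+M/3+e^{-10n}$. The choice $h=e^{-n-F}$ shows that $M\ge e^{-n}$. Therefore $|\mu(1)|\ge\frac23e^{-n}-e^{-10n}>0$.
\end{proof}

This allows us to run the heat equation backwards without losing positivity. Let $\phi$ be the density of $N(0,I/d)$ on $\R^d$.

\begin{lemma}\label{deconv}
Let $P$ be a real polynomial with $|P(z)|\le d$ for $z\in\C^d$, $|z|\le30$. Define
$$w(y)=\int e^{P(y+iz)}\,d\gamma_d(z),\qquad h(x)=\int_{|y|\le7}w(y)\phi(x-y)\,dy .$$
Then $0<w(y)\le e^d$ for $|y|\le7$, so that $0<h\le e^d$ on $\R^d$. Moreover $|\log h(x)-P(x)|\le e^{-4d}$ for $|x|\le1$.
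\end{lemma}
\begin{proof}
For $t\in[0,1]$, the integral $\int e^{tP(y+iz)}d\gamma_d(z)$ is real because $\gamma_d$ is symmetric, and is nonzero by Lemma \ref{zero}. It is continuous in $t$ and equals $1$ at $t=0$. Hence $w(y)>0$. The upper bound on $w$ is immediate.

Let $U,U'$ be independent with density $\phi$, and let $|x|\le1$. Then
$$h(x)e^{-P(x)}=\frac{\E\big[e^{P(x+U+iU')-P(x)};\ |x+U|\le7,\ |U'|\le6\big]}{\PP(|U'|\le6)} .$$
The event in the numerator contains $A=\{|U|^2+|U'|^2\le36\}$, and $\PP(A^c)\le2^de^{-9d}\le e^{-8d}$. Both $A$ and the law of $U+iU'$ are invariant under multiplication by complex numbers of modulus one. By the mean value property, the contribution of $A$ to the numerator is exactly $\PP(A)$. The remaining contribution has modulus at most $e^{2d}e^{-8d}$. The denominator lies between $\PP(A)$ and $1$, and the claim follows.
\end{proof}

For potentials that are large or not polynomial, we apply Lemma \ref{deconv} to Taylor polynomials on small caps.

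\begin{lemma}\label{local}
Let $s\ge2$, and let $V$ define a density $f\in\mathcal C_s(\Lambda)$, with $\|\nabla^sV\|\le\Lambda'$. Suppose that $0<r\le1$, $\Lambda'r^s\le\sqrt m$, and $\Lambda r^2\le cm$ for a sufficiently small $c$. Then there are $(Cm/r^2)$-mixtures $g_1,g_2$ with
$$D_\infty(f,g_1)\le C\big(\Lambda'r^s+e^{-4d}\big),\qquad D_\TV(f,g_2)\le C\big(\Lambda'r^s/\sqrt m+e^{-4d}\big).$$
\end{lemma}
\begin{proof}
Put $\kappa=Ad/r^2$, where $A$ is a large constant. For $y\in S^m$, let $L_y$ and $T_y$ be the Taylor polynomials of $V$ at $y$ of degrees $1$ and $s-1$. The polynomial $P_y(z)=(T_y-L_y)(y+rz)$ is bounded by $C\Lambda r^2\le d$ for complex $|z|\le30$. Let $h_y$ be the function that Lemma \ref{deconv} associates with $P_y$, and set
$$H_y(x)=e^{L_y(x)}h_y\big((x-y)/r\big).$$
This is continuous in $(x,y)$. On $S^m$, the product $v_{\kappa y}H_y$ is a positive superposition of functions $e^{\ip\theta x}$ with
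$$\theta=\kappa y+\nabla V(y)+d(y+ru)/r^2,\qquad|u|\le7,$$
and all these parameters satisfy $|\theta|\le Cm/r^2$.

On the cap $D_y=\{x\in S^m:|x-y|\le r\}$ we have
\begin{equation}\label{oncap}
|\log H_y-T_y|\le e^{-4d},\quad|V-T_y|\le\Lambda'r^s,\quad|\nabla(V-T_y)|\le\Lambda'r^{s-1}.
\end{equation}
On the whole sphere, $H_y(x)\le\exp(V(x)+d+\kappa|x-y|^2/8)$, because $\Lambda\le\kappa/4$. By \eqref{B}, for each $x\in S^m$ and for $A$ large,
\begin{equation}\label{tail}
\int_{|x-y|>r}v_{\kappa y}(x)\big(H_y(x)+e^{V(x)}\big)\,d\sigma(y)
\le2e^{V(x)+d-\kappa r^2/8}\frac{B(\kappa)}{B(\kappa/2)}\le e^{V(x)-5d}.
\end{equation}
Since $\int v_{\kappa y}(x)\,d\sigma(y)=1$, estimates \eqref{oncap} and \eqref{tail} prove the first claim for $g_1\propto\int v_{\kappa y}H_y\,d\sigma(y)$.

For total variation we also match the mass on each cap. Put
$$a_y=\frac{\int_{D_y}v_{\kappa y}e^V}{\int_{D_y}v_{\kappa y}e^{T_y}}\le e^{\sqrt m},\qquad G=\int a_yv_{\kappa y}H_y\,d\sigma(y).$$
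For $t\in[0,1]$ let $\rho_t$ be the probability density on $D_y$ proportional to $v_{\kappa y}\exp((1-t)T_y+tV)$. Parametrize $D_y$ by $x=u+\sqrt{1-|u|^2}\,y$, where $u$ ranges over a ball of radius at most $\sqrt3/2$ in $y^\perp$. In these coordinates the log-density, including the Jacobian, has Hessian at most $(-\kappa+C\Lambda+C)I\le-\kappa I/2$. By (F3) and \eqref{oncap},
$$\int|\partial_t\rho_t|\le\operatorname{Var}_{\rho_t}(V-T_y)^{1/2}\le C\Lambda'r^{s-1}/\sqrt\kappa\le C\Lambda'r^s/\sqrt m .$$
Integrating in $t$ gives
$$\int_{D_y}v_{\kappa y}\big|a_ye^{T_y}-e^V\big|\le\frac{C\Lambda'r^s}{\sqrt m}\int_{D_y}v_{\kappa y}e^V .$$
We integrate in $y$, replace $e^{T_y}$ by $H_y$ using \eqref{oncap}, and add the tails \eqref{tail}. The result is $\int|G-e^V|\le C(\Lambda'r^s/\sqrt m+e^{-4d})\int e^V$, so we may take $g_2\propto G$.
\end{proof}

The next lemma makes the mixtures finite. Part (a) is Maurey's sampling argument, and part (b) uses the sensitivity sampling of \citet{langberg}.

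\begin{lemma}\label{sample}
Let $g$ be a $K$-mixture, where $K\ge1$, and let $0<\varepsilon\le1/10$.
\begin{enumerate}
\item[(a)] $N_\TV(g,\varepsilon)\le1+\varepsilon^{-2}\min\{e^{2K^2/d},B(K)\}$.
\item[(b)] If $D_\infty(f,g)\le1$ for some $f\in\mathcal C_2(K)$, then
$$N_\infty(g,\varepsilon)\le C\varepsilon^{-2}B(3K)\,m\log(K/\varepsilon).$$
\end{enumerate}
In both cases all components can be taken to have concentration $K$.
\end{lemma}
\begin{proof}
Let $X_t$ be Brownian motion started at $\theta$, and let $\tau$ be its hitting time of the sphere of radius $K$. For $|x|=1$, optional stopping gives $e^{\ip\theta x}=\E\,e^{\ip{X_\tau}x-\tau/2}$. We may therefore assume that the mixing measure $\pi$ of $g$ is carried by $\{|\theta|=K\}$.

(a) Average $v_{\theta_j}$ over $N$ independent draws from $\pi$. The expected squared $L^2$ error is at most $N^{-1}\int v_\theta^2=N^{-1}Z(2K)/Z(K)^2$. Now use \eqref{Z} and $\int v_\theta^2\le B(K)$.

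(b) Let $x_0$ maximize $u(x)=\ip\theta x-V(x)$ on $S^m$. Then $\nabla u(x_0)$ is parallel to $x_0$ and has norm at most $2K$. Since $\ip{x_0}{x-x_0}=-|x-x_0|^2/2$ on $S^m$, we get $u(x)\ge u(x_0)-3K|x-x_0|^2/2$. Consequently
$$S(\theta):=\max_{S^m}\frac{v_\theta}f\le B(3K)\int\frac{v_\theta}f,\qquad\bar S:=\int S\,d\pi\le eB(3K).$$
Draw $\theta_1,\dots,\theta_N$ independently from $S\,d\pi/\bar S$, and put $G=N^{-1}\sum_j\bar Sv_{\theta_j}/S(\theta_j)$. For each $x$, the ratio $G(x)/g(x)$ is an average of independent variables with mean $1$ and values in $[0,e\bar S]$. It differs from $1$ by more than $\varepsilon/8$ with probability at most $2\exp(-cN\varepsilon^2/\bar S)$. For $N$ as stated, there is an outcome for which this happens at no point of an $\varepsilon/(8K)$-net of $S^m$. Both $\log G$ and $\log g$ are $K$-Lipschitz, so $|\log(G/g)|\le\varepsilon/2$ everywhere. It remains to normalize $G$.
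\end{proof}

We turn to lower bounds. If a test separates $f$ from every component of small concentration, then part of the mass must be carried by components of large concentration, and many of these are needed.

\begin{lemma}\label{test}
Let $f$ be a density and let $\psi:S^m\to[0,1]$ satisfy $\int\psi f\ge\int\psi v_\theta+3\varepsilon$ for all $|\theta|\le K$. Then
$$N_\TV(f,\varepsilon)\ge\frac{\varepsilon^3\beta(K)}{\int f^2},\qquad\text{where }\beta(K)=\frac{Z(K)}{Z(K/2)^2}.$$
Moreover $\beta(K)\ge e^{K^2/(12d)}$ for $K\le d/2$, and $\beta(K)\ge(cK/m)^{m/2}$ for $K\ge m$.
\end{lemma}
\begin{proof}
Let $g$ be as in \eqref{mix} with $D_\TV(f,g)\le\varepsilon$, and let $g'$ be the sum of its terms with $|\theta_j|>K$. Testing against $\psi$ gives $\int g'\ge2\varepsilon$. Also $\int(g'-f)_+\le\varepsilon$. By H\"older's inequality,
$$\varepsilon\le\int\min(f,g')\le\int f^{2/3}(g')^{1/3}\le\Big(\int f^2\Big)^{1/3}\Big(\int\sqrt{g'}\Big)^{2/3}.$$
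We have $\int\sqrt{v_\theta}=\beta(|\theta|)^{-1/2}$, and $\beta$ is increasing because $\log Z$ is convex. Hence $\int\sqrt{g'}\le\beta(K)^{-1/2}\sum_j\sqrt{\pi_j}\le(N/\beta(K))^{1/2}$, which proves the inequality. The bounds on $\beta(K)=B(K/2)^2/B(K)$ follow from \eqref{Z} and \eqref{B}.
\end{proof}

For large $\Lambda$, a Watson girdle distribution already gives the required bound.

\begin{lemma}\label{girdle}
If $1\le\Lambda\le e^m$ and $f\propto\exp(-\Lambda x_1^2/2)$, then $N_\TV(f,1/10)\ge(c\Lambda/m)^{m/2}$.
\end{lemma}
\begin{proof}
Let $K=c_1\Lambda$ with $c_1$ small. We may assume $K\ge m$, since otherwise the claim follows from $N\ge1$. Let $\psi$ be the indicator of $\{|x_1|\le\Lambda^{-1/2}\}$. Under $\sigma$ the density of $x_1$ decreases in $|x_1|$. Comparison with a normal distribution therefore gives $\int\psi f\ge2/3$, and comparison with a uniform distribution gives $\int f^2\le\max f\le C\sqrt\Lambda\le e^{Cm}$.

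Write $x=(t,\sqrt{1-t^2}\,\xi)$ and $\theta=(\theta_1,\theta')$, with $|\theta|\le K$. Under $v_\theta$, the conditional density of $t$ given $\xi$ is $e^{a(t)}$, where
$$a(t)=\theta_1t+\ip{\theta'}\xi\sqrt{1-t^2}+\tfrac{m-2}2\log(1-t^2)+\text{const}.$$
Thus $|a''|\le CK$ on $[-1/2,1/2]$. For $|t|\le1/4$ and $0\le\tau\le K^{-1/2}$, this implies $e^{a(t+\tau)}+e^{a(t-\tau)}\ge ce^{a(t)}$. Integrating in $\tau$ yields $e^{a(t)}\le C\sqrt K$. Hence $\int\psi v_\theta\le C\sqrt{c_1}\le1/3$, and Lemma \ref{test} applies.
\end{proof}

For smaller $\Lambda$ we use a multilinear polynomial. Let $q=\lfloor m/k\rfloor$ and $n=kq$, and split $z\in\R^n$ into $k$ blocks $z^{(1)},\dots,z^{(k)}$ of length $q$. A $k$-linear form on $(\R^q)^k$ with independent random signs as coefficients has norm at most $C\sqrt q$ with positive probability. This is the usual Kahane--Salem--Zygmund argument: apply Hoeffding's inequality on a product of $1/(2k)$-nets. Hence there is a polynomial
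\begin{equation}\label{p}
p(z)=\frac c{\sqrt q}\sum_{i_1,\dots,i_k=1}^q\pm\,z^{(1)}_{i_1}\cdots z^{(k)}_{i_k}
\end{equation}
with $|p(z)|\le|z|^k$ on $\R^n$, and so $|p(z)|\le C|z|^k$ on $\C^n$. It changes sign when one block does. Viewed as a function of the first $n$ coordinates on $S^m$, it is a spherical harmonic of degree $k$. Its second moment under the standard normal distribution is $c^2q^{k-1}$, so by homogeneity
\begin{equation}\label{p2}
\int p^2\,d\sigma\ge c/m,\qquad\int p^2\,d\gamma_n\ge c/n .
\end{equation}
Let $f_\Lambda\in\mathcal P_k(\Lambda)$ be the density proportional to $e^{\Lambda p}$.

\begin{lemma}\label{lowinf}
There are constants $c_0,C_1$ such that $\log N_\infty(f_\Lambda,1/10)\ge cm(\Lambda/m)^{1/k}$ for $C_1\le\Lambda\le c_0m$.
\end{lemma}
\begin{proof}
Put $\delta=1/40$ and write $z\cdot z'=\sum_iz_iz_i'$. The map
$$x(z)=\big(\delta z,0,\dots,0,\sqrt{1-\delta^2z\cdot z}\big)\in\C^d$$
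is holomorphic on $\Omega_{20}\subset\C^n$, has norm at most $2$, and sends real points to $S^m$. For complex $t$ and $\theta$ with $|t|,|\theta|<2c_1n$, where $c_1$ is small, we have $|tp(z)+\theta\cdot x(z)|\le n$ on $\Omega_{20}$. By Lemma \ref{zero},
$$\ell(t,\theta)=\log\int\exp\big(tp(z)+\theta\cdot x(z)\big)\,d\gamma_n(z)$$
has a holomorphic branch on this convex domain with $\ell(0,0)=0$. Since $\operatorname{Re}\ell\le n$, the Borel--Carath\'eodory inequality on complex lines through the origin gives $|\ell|\le2n$ for $|t|,|\theta|\le c_1n$.

The function $\varphi(t)=\ell(t,0)$ is even, and is convex for real $t$. By \eqref{p2}, $\varphi''(0)\ge c/n$. By Cauchy's estimate, $|\varphi'''(t)|\le C/n^2$ for $|t|\le c_1n/2$. We can therefore fix $t$, a small positive constant multiple of $n$, with $\varphi'(t)\ge c$. Let $\nu_\pm$ be the law of $x(z)$ when $z$ has distribution proportional to $e^{\pm tp}d\gamma_n$. We have $p(x(z))=\delta^kp(z)$, and $\Lambda\le t$ if $c_0$ is small. Jensen's inequality and the evenness and convexity of $\varphi$ give
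\begin{equation}\label{sep}
\int e^{\Lambda p}\,d\nu_+\ge e^{c_2\Lambda},\qquad\int e^{\Lambda p}\,d\nu_-=e^{\varphi(t-\delta^k\Lambda)-\varphi(t)}\le1 .
\end{equation}

Now consider $E(\theta)=\ell(t,\theta)-\ell(-t,\theta)$. Changing the sign of one block of $z$ shows that $E$ is odd in each of the first $k$ blocks of $\theta$. It thus vanishes to order at least $k$ at the origin, and Schwarz's lemma gives $|E(\theta)|\le4n(|\theta|/(c_1n))^k$ for $|\theta|\le c_1n$. Put $K=c_3m(\Lambda/m)^{1/k}$ with $c_3$ small. For real $\theta$ with $|\theta|\le K$ we obtain
\begin{equation}\label{nosep}
\int e^{\ip\theta x}\,d\nu_+\le e^{c_2\Lambda/2}\int e^{\ip\theta x}\,d\nu_- .
\end{equation}

A mixture with $N$ components within $1/10$ of $f_\Lambda$ has a multiple $G=\sum_{j=1}^Na_je^{\ip{\theta_j}x}$ with $a_j\ge0$ and $|\log G-\Lambda p|\le1$. By \eqref{sep}, $\int G\,d\nu_+\ge e^{c_2\Lambda-1}$ and $\int G\,d\nu_-\le e$. By \eqref{nosep}, the terms with $|\theta_j|\le K$ contribute at most $e^{c_2\Lambda/2+1}$ to the first integral. If $C_1$ is large, the remaining terms must contribute at least $1$.

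Consider one of these, with $\theta_j=\kappa y$, $|y|=1$ and $\kappa>K$. Evaluating $G$ at $y$ gives $a_je^\kappa\le e^{\Lambda+1}$. For any $b>0$, the contribution of this term is therefore at most
$$e^{\Lambda+1}\Big(e^{-Kb^2/2}+\nu_+\{|x-y|\le b\}\Big).$$
The condition $|x(z)-y|\le b$ confines $z$ to a ball of radius $b/\delta$, and the Lebesgue density of $z$ is at most $(Cn)^{n/2}$. The last probability is thus at most $(Cb)^n$, which is below $e^{-n}$ for a small constant $b$. Since $K\le n$, we conclude that $\log N\ge cK-\Lambda-2$. Finally $\Lambda/K\le c_0^{1/2}/c_3$, so $\log N\ge cK$ when $c_0$ is small.
\end{proof}

\begin{lemma}\label{lowTV}
There are constants $c_0,C_1$ such that $\log N_\TV(f_\Lambda,1/10)\ge cm(\Lambda/m)^{2/k}$ for $C_1\sqrt m\le\Lambda\le c_0m$.
\end{lemma}
\begin{proof}
Let $\nabla_S$ denote the spherical gradient. The Laplace eigenvalue of $p$ is $k(k+m-1)$, so \eqref{p2} gives $\int|\nabla_Sp|^2\ge2c_1$ for some $c_1$. The function $|\nabla_Sp|^2$ is $C$-Lipschitz. By (F1), it exceeds $c_1$ outside a set of measure $e^{-cm}$. Since $f_\Lambda\le e^\Lambda$, we have $\int|\nabla_Sp|^2f_\Lambda\ge c_1/2$ when $c_0$ is small. Integration by parts now gives
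$$\int pf_\Lambda=\frac\Lambda{k(k+m-1)}\int|\nabla_Sp|^2f_\Lambda\ge3\tau,\qquad\tau:=c_2\Lambda/m .$$
Let $K=d\tau^{1/k}$, which is at most $m/2$ for small $c_0$. By \eqref{FH}, $\int pv_\theta\le\tau$ for $|\theta|\le K$. By (F2), the variance of $p$ is at most $C/m$ under $f_\Lambda$ and under each of these $v_\theta$. Let $\psi$ be the indicator of $\{p\ge2\tau\}$. If $C_1$ is large, Chebyshev's inequality gives $\int\psi f_\Lambda\ge2/3$ and $\int\psi v_\theta\le1/3$.

By (F1), $\int f_\Lambda^2\le\int e^{2\Lambda p}\le\exp(C\Lambda^2/m)$. Lemma \ref{test} yields
$$\log N_\TV(f_\Lambda,1/10)\ge cm(\Lambda/m)^{2/k}-Cm(\Lambda/m)^2-C .$$
The first term dominates when $c_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We begin with (iii). Apply Lemma \ref{local} with $s=k+1$, $\Lambda'=0$ and $r^2=cm/\Lambda$. Every $f\in\mathcal P_k(\Lambda)$ is then within $Ce^{-4d}\le\varepsilon/2$ of a $(C\Lambda)$-mixture in the distance $D_\infty$. Lemma \ref{sample}(b) and \eqref{B} give $N_\infty\le(C\Lambda/m)^{m/2}$. Lemma \ref{girdle} gives $N_\TV\ge(c\Lambda/m)^{m/2}$. Since $N_\TV\le N_\infty$, part (iii) follows.

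The lower bounds in (i) and (ii) are Lemmas \ref{lowinf} and \ref{lowTV}. They extend to $c_0m\le\Lambda\le m$ because the classes increase with $\Lambda$.

For the upper bounds, put $\rho=C_2(\Lambda/d)^{1/k}$ with $C_2$ large. If $\rho>1$ then $\Lambda\asymp m$, and we use (iii) with $\Lambda=m$. If $\rho\le1$, then by \eqref{growth} the polynomial $P(z)=V(z/\rho)$ satisfies the hypothesis of Lemma \ref{deconv}. Hence $|\log h(\rho x)-V(x)|\le e^{-4d}$ on $S^m$. There $\phi(\rho x-y)$ is proportional to $e^{\ip{d\rho y}x}$, so $f$ is within $2e^{-4d}$ of a $K$-mixture in the distance $D_\infty$, where $K=Cm(\Lambda/m)^{1/k}$. We take $C$ large enough that $f\in\mathcal C_2(K)$. Lemma \ref{sample} gives
$$\log N_\infty\le3K+C\log(m/\varepsilon),\qquad\log N_\TV\le2K^2/d+C\log(1/\varepsilon).$$
The logarithmic terms are at most $C\sqrt m$. This is $O(K)$ in the range of (i), and $O(K^2/d)$ in the range of (ii).
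\end{proof}

\section{Proof of Theorem 2}\label{sec:proof2}
Throughout this section $1\le\Lambda\le e^m$ and $e^{-m}\le\varepsilon\le1/10$. Two more lower bounds are needed. The first adapts the counting method of \citet{kolmogorov} to unbounded concentrations.

\begin{lemma}\label{count}
$N_\infty(\mathcal C_s(\Lambda),\varepsilon)^{1/m}\ge c(\Lambda/\varepsilon)^{1/s}$.
\end{lemma}
\begin{proof}
Put $r=C_1(\varepsilon/\Lambda)^{1/s}$ with $C_1$ large. We may assume $r\le1$, and we have $r\ge e^{-m}$. Let $y_1,\dots,y_M$ be a maximal $2r$-separated subset of $S^m$, so that $(c/r)^m\le M\le(C/r)^m$. Fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1/2,\infty)$. For $b\in\{0,1\}^M$ define
$$V_b(x)=10\varepsilon\sum_{i=1}^Mb_i\,\chi\big(|x-y_i|^2/r^2\big).$$
The summands have disjoint supports. Thus $0\le V_b\le1$ and $\|\nabla^jV_b\|\le C\varepsilon r^{-s}\le\Lambda$ for $j\le s$.

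Let $N=N_\infty(\mathcal C_s(\Lambda),\varepsilon)$, and assume $N\le M$, as otherwise we are done. For each $b$ there is a sum of at most $N$ terms
$$G_b(x)=\sum_j\exp\big(a_j+\ip{\theta_j}x-|\theta_j|\big)$$
with $|\log G_b-V_b|\le\varepsilon$ on $S^m$. In particular $a_j\le2$. Put $L=2+\log(100M/\varepsilon)$, and discard every term with $a_j<-L$ or $|\theta_j|>2L/r^2$. A discarded term exceeds $\varepsilon/(100M)$ only within distance less than $r$ of its mean direction, hence at no more than one point $y_i$. If there is such a point, record $i$ and $b_i$.

For each remaining term, record $a_j$ and $\theta_j$ rounded to fixed $\varepsilon/3$-nets of their ranges. Rounding changes the logarithm of the term by at most $\varepsilon$. At every unrecorded point $y_i$, the logarithm of the rounded sum is therefore within $3\varepsilon$ of $10\varepsilon b_i$. Hence the record determines $b$.

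Since $\log M$ and $L$ are at most $Cm^2$, and $r,\varepsilon\ge e^{-m}$, each term has at most $e^{Cm^2}$ possible records. Thus $2^M\le e^{CNm^2}$, and $N\ge cM/m^2\ge(c/r)^m$.
\end{proof}

For total variation we use a random potential that oscillates too rapidly for any component of moderate concentration to follow. Recall $R$ and $\lambda$ from Theorem \ref{thm2}, and note that $1\le\lambda\le3m$.

\begin{lemma}\label{field}
$N_\TV(\mathcal C_s(\Lambda),\varepsilon)^{1/m}\ge cR/\lambda$.
\end{lemma}
\begin{proof}
With small constants $c_1,c_2$, define $r$ and $K$ by
$$r^{-s}=\frac{c_1\Lambda}{\varepsilon\sqrt{m\lambda}},\qquad K=\frac{c_2m}{\lambda r^2}.$$
Since $\sqrt{K/m}\ge cR/\lambda$, it suffices to prove $N_\TV\ge(cK/m)^{m/2}$. We may assume $K\ge m$, which implies $r\le1$. Also $\log(2/r)\le\lambda$.

For independent standard normal variables $\xi_\alpha$ indexed by multi-indices, let
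$$G(x)=e^{-|x|^2/(2r^2)}\sum_\alpha\xi_\alpha\frac{x^\alpha}{r^{|\alpha|}\sqrt{\alpha!}} .$$
This is a smooth Gaussian field on $\R^d$ with covariance $\Gamma(x,y)=e^{-|x-y|^2/(2r^2)}$. Put $a=20\varepsilon$, $f\propto e^{aG}$ and $\psi=\Phi\circ G$, where $\Phi$ is the standard normal distribution function. We verify three properties, each with probability at least $9/10$.

First, $f\in\mathcal C_s(\Lambda)$. For $j\le s$, consider the Gaussian process $r^j\nabla^jG(x)[u_1,\dots,u_j]$, with all arguments in the unit ball. Its variance is at most $C$, and its canonical metric is at most $C(|x-x'|/r+\sum_i|u_i-u_i'|)$. Its $\tau$-covering number is therefore at most $(C/(r\tau))^{(j+1)d}$ for $\tau\le1$. By Dudley's bound, its expected supremum in modulus is at most $C\sqrt{m\log(2/r)}$. Markov's inequality gives $\|\nabla^j(aG)\|\le C\varepsilon r^{-s}\sqrt{m\lambda}\le\Lambda$ for all $j\le s$, with the required probability.

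Second, $\int\psi v_\theta\le\frac12+\frac\varepsilon2$ for all $|\theta|\le K$. By \eqref{B}, such a $v_\theta$ gives mass at most $e^{-12m}$ to each cap of radius $c\sqrt{m/K}$, for a small absolute constant $c$. If $c_2$ is small, it follows that
\begin{equation}\label{cov}
\iint\Gamma(x,y)v_\theta(x)v_\theta(y)\,d\sigma(x)\,d\sigma(y)\le e^{-12m}+e^{-cm/(Kr^2)}\le2e^{-4\lambda}\le2(\varepsilon/m)^4 .
\end{equation}
The variable $\int\psi v_\theta$ has mean $1/2$. Because $0\le\Phi'\le1$, the squared norm of its gradient in $(\xi_\alpha)$ is bounded by the left side of \eqref{cov}. By (F4), it exceeds $\frac12+\frac\varepsilon4$ with probability at most $e^{-m^4/64}$. We take a union bound over an $\varepsilon/8$-net of $\{|\theta|\le K\}$, which has at most $e^{Cm^2}$ points, and use $D_\TV(v_\theta,v_{\theta'})\le2|\theta-\theta'|$.

Third, $\int\psi f\ge\Phi(a/\sqrt2)-\varepsilon/2$ and $\int f^2\le C$. For a function $u$ that is square integrable under the normal distribution, expansion in Hermite polynomials gives
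$$\operatorname{Cov}\big(u(G(x)),u(G(y))\big)\le\Gamma(x,y)\operatorname{Var}u(G(x)).$$
By \eqref{cov} with $\theta=0$, the integrals $\int e^{aG}$, $\int\psi e^{aG}$ and $\int e^{2aG}$ have variance at most $C(\varepsilon/m)^4$. Their means are $e^{a^2/2}$, $e^{a^2/2}\Phi(a/\sqrt2)$ and $e^{2a^2}$. By Chebyshev's inequality, all three are within $\varepsilon/m$ of their means with the required probability. This gives the third property.

Fix a realization with all three properties. Since $\Phi$ is concave on $[0,\infty)$ and $\Phi(\sqrt2)>0.9$, we have $\Phi(a/\sqrt2)\ge\frac12+4\varepsilon$. Lemma \ref{test} now gives $N_\TV(f,\varepsilon)\ge c\varepsilon^3(cK/m)^{m/2}$. The factor $c\varepsilon^3\ge ce^{-3m}$ is absorbed by decreasing the inner constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The density in Lemma \ref{girdle} belongs to $\mathcal C_s(\Lambda)$. The lower bounds therefore follow from Lemmas \ref{girdle}, \ref{count} and \ref{field}, together with $1\le N_\TV\le N_\infty$.

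For the upper bounds, apply Lemma \ref{local} with $\Lambda'=\Lambda$ and
$$\frac1r=C_1\Big(\sqrt{\Lambda/m}+(\Lambda/\varepsilon)^{1/s}\Big)\ \text{ in (i)},\qquad\frac1r=C_1\Big(1+\sqrt{\Lambda/m}+R\Big)\ \text{ in (ii)}.$$
If $C_1$ is large, each $f\in\mathcal C_s(\Lambda)$ is within $\varepsilon/2$ of a $K$-mixture in the relevant distance, where $K=Cm/r^2\ge\Lambda$. We have $\varepsilon\ge e^{-m}$ and $K\le e^{Cm}$. By Lemma \ref{sample} and \eqref{B}, this $K$-mixture is within $\varepsilon/2$ of a finite mixture with at most $(C/r)^m$ components.
\end{proof}

\end{document}
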